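# Thompson Sampling with a Misspecified Quadratic Model Has Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study a decision maker who believes that expected reward is quadratic in a scalar action and runs Thompson Sampling with a Gaussian prior. Dai (2025) used this model to examine functional-form misspecification, and asked where the posterior goes and when the resulting actions remain nearly optimal. I show that the true optimum is learned whenever the true reward is smooth and strongly concave with an interior maximum, however far it is from a quadratic. Almost surely, cumulative regret is of order $\sqrt T$ up to logarithmic factors, as it is under correct specification. No forced exploration, variance inflation or discarding of data is needed. Although every action is self-confirming, the posterior concentrates on the parabolas tangent to the true reward at its maximum. Without concavity, every nondegenerate local maximum that beats both endpoints is selected with positive probability.

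## 1 Introduction

Quadratic reward models are a standard tool in pricing, investment and dosage problems, and are seldom exactly right. With exogenous data, the estimate converges to a pseudo-true parameter (White, 1982), whose recommended action is in general suboptimal. With data chosen by Thompson Sampling, the best-fitting parameter itself moves with the actions.

Dai (2025) studies this feedback. For a finite parameter space, that paper obtains concentration on a pseudo-truth set, necessary conditions for concentration inside it, and a constant bound on average regret. Its simulations with a quadratic model show unsettled estimates alongside fairly good decisions. It closes by suggesting that some structural condition may make misspecified Bayesian updating nearly optimal.

This paper identifies such a condition for the quadratic model with its conjugate prior: smoothness and strong concavity of the true reward. Under it, misspecification does not change the exponent of regret (Theorem 1). I also describe the limit of the posterior (Theorem 2), and show that several limits coexist when the reward has several peaks (Theorem 3).

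Two mechanisms drive the proof. Globally, concavity prevents a least-squares parabola from amplifying its own overprediction at its maximizer. This gives a Lyapunov function and rules out cycles. Locally, data within distance $\delta$ of the optimum bias the next action by only $O(\delta^2)$. Older data delay this improvement, and their influence may also square from one scale to the next. The improvement wins by a narrow margin.

**Literature Review.** General regret bounds for misspecified linear and kernel bandits contain a term proportional to $T$ times the approximation error (Lattimore et al., 2020; Maran and Szepesvári, 2026). Sublinear regret is known under further restrictions. Liu et al. (2023) analyze an optimistic algorithm when the error is a small multiple of the suboptimality gap. Banerjee and Gopalan (2023) treat finite-armed instances in which the fitted model selects the best arm under every sampling distribution. Here the error need not be small, and the fitted model can recommend the wrong action.

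The closest result in spirit is Besbes and Zeevi (2015), who obtain nearly square-root regret in pricing with a misspecified linear demand curve. Their policy uses designed price perturbations and refits on recent data. Cho and Libgober (2022) also design a learning rule around a linear demand model. For general concave rewards, square-root regret is attained by purpose-built algorithms (Agarwal et al., 2011; Lattimore and György, 2023). In one dimension it is also attained, in the Bayesian sense, by a variant of Thompson Sampling with a correct prior (Bubeck et al., 2015). To my knowledge, even consistency was unknown for ordinary Thompson Sampling in the present setting.

In economics, Esponda and Pouzo (2016) and Esponda et al. (2021) describe the steady states and limiting dynamics of misspecified learning. Dai et al. (2026) show that Thompson Sampling over finitely many models can lock in or fluctuate forever. Kaji et al. (2026) show that optimal discounted experimentation can fail to learn even a correctly specified regression. In the present model, posterior sampling selects the optimal action from a continuum of steady states.

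## 2 Model Setup

In period $t=1,2,\dots$ the decision maker chooses $A_t$ in a compact interval, normalized to $[0,1]$, and receives
$$R_t=g(A_t)+\epsilon_t .$$

**Assumption 1 (Reward).** $g\in C^3[0,1]$, $g''<0$ on $[0,1]$, and the maximizer $a^*$ of $g$ lies in $(0,1)$.

**Assumption 2 (Noise).** The $\epsilon_t$ are i.i.d., centered and sub-Gaussian.

Fix constants with $0<\mu\le -g''/2\le\Gamma$. The decision maker does not know them.

**Posterior Updating.** The decision maker believes that
$$R_t\sim N\big(\theta_1+\theta_2A_t+\theta_3A_t^2,\ \sigma^2\big)$$
and has a nondegenerate Gaussian prior on $\theta\in\mathbb R^3$. The value $\sigma>0$ is arbitrary and need not match the true noise. I identify $\theta$ with its polynomial, call any polynomial $P$ of degree at most two a *parabola*, and call $-P''/2$ its *curvature*. The posterior $\pi_t$ given the history $H_t$ of the first $t$ periods is Gaussian, with mean $\hat q_t$.

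**Thompson Sampling.** Draw $\tilde q_t\sim\pi_t$ and play $A_{t+1}=\arg\max_{[0,1]}\tilde q_t$.

**Regret.** Performance is measured against the true optimum:
$$\operatorname{Reg}(T)=\sum_{t\le T}\big(g(a^*)-g(A_t)\big).$$

**The Running Pseudo-Truth.** Put $\langle u,v\rangle_t=\sum_{r\le t}u(A_r)v(A_r)$, with associated seminorm $\|\cdot\|_t$. Let $q_t$ be the parabola minimizing $\|g-q\|_t$. It is the pseudo-true parameter for the actions taken so far. Write $c_t$ for its curvature, and set
$$f_t=g-q_t,\qquad x_t=\arg\max_{[0,1]}q_t,\qquad M_t=q_t(x_t),\qquad e_t=f_t(x_t).$$
Thus $e_t<0$ means that the fit overpredicts the reward of the action it recommends. We always have $c_t\in[\mu,\Gamma]$ (Appendix A.2).

## 3 Examples

**Example 1 (Asymmetry).** Demand $2-a-a^2$ gives revenue $g(a)=2a-a^2-a^3$, with $a^*=(\sqrt7-1)/3\approx0.549$. Under uniformly distributed prices the pseudo-true parabola is $-0.05+2.6a-2.5a^2$, which recommends $0.52$. A firm that experiments uniformly and then commits has linear regret, even with unlimited experimental data.

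**Example 2 (Self-confirming beliefs).** For any action $p$ and any $c>0$, the parabola $g(p)-c(a-p)^2$ recommends $p$ and predicts its mean reward exactly. Hence every action is a Berk–Nash equilibrium, and all these parabolas satisfy the necessary condition for concentration in Dai (2025, Proposition 1). Equilibrium conditions place no restriction on the long-run action.

## 4 Main Results

**Theorem 1.** *Suppose Assumptions 1–2 hold. Almost surely there is a finite constant $C$, depending on the sample path, such that for all large $T$,*
$$\sum_{t\le T}(A_t-a^*)^4\le C(\log T)^5$$
*and*
$$\frac{\sqrt T}{C(\log T)^{3/2}}\ \le\ \operatorname{Reg}(T)\ \le\ C\sqrt T\,(\log T)^{5/2}.$$

*Sketch of Proof.* The first step, described in Section 5.1, is to prove $x_t\to a^*$. Next let $F_k$ be the sum of $|A_t-a^*|^6$ over actions farther than $\delta_k$ from $a^*$, where $\delta_{k+1}$ is proportional to $\delta_k^2$. This measures the distortion caused by distant data. Up to logarithms, the exploration built into posterior sampling gives
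$$F_{k+1}\le F_k+\delta_k^2F_k^2.$$
While the second term dominates, $2^{-k}\log F_k$ falls by a fixed amount at each step, so the growth stops. The total distortion turns out to be $O(\log T)$, no larger than the contribution of the noise. The full proof is in the Appendix. ∎

Theorem 1 includes the case of quadratic $g$. The exponent $1/2$ is also the minimax exponent for expected regret when the reward is known to be quadratic (Shamir, 2013). Bounded convergence gives the following.

**Corollary 1.** *Under Assumptions 1–2, the average expected regret $\mathbb E[\operatorname{Reg}(T)]/T$ tends to zero.*

## 5 Convergence within the Pseudo-Truth Set

### 5.1 Why the Fit Cannot Cycle

Once three distinct actions have been played, let $K_t$ be the reproducing kernel of the parabolas. That is, $K_t(a,\cdot)$ is the parabola with $\langle K_t(a,\cdot),P\rangle_t=P(a)$ for all parabolas $P$. An observation at $a$ moves $q_t$ by a positive multiple of $f_t(a)K_t(a,\cdot)$.

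If the fit overpredicts at $x_t$, a new observation there lowers the prediction. It also moves the maximizer, possibly toward an action that is overpredicted even more. The next inequality shows that the first effect is always the stronger.

**Proposition 1.** *Let $a\in[0,1]$ satisfy $f_t(a)\le0$, and put $k=K_t(a,\cdot)/K_t(a,a)$. Then*
$$f_t'(a)\,k'(a)\le 2(c_t-\mu).$$

*Proof.* Let $u$ denote the function $b\mapsto b-a$. The parabola $k$ equals one at $a$ and is orthogonal to every parabola vanishing at $a$. In particular $\langle k,u^2\rangle_t=0$, so $k$ has a real zero. Hence $k=(1+\alpha_1u)(1+\alpha_2u)$ with $\alpha_1,\alpha_2$ real.

Put $Q=(1+\alpha_2u)^2\ge0$. Orthogonality of $k$ to $u(1+\alpha_2u)$ gives
$$\langle Q,u\rangle_t=-\alpha_1\langle Q,u^2\rangle_t .$$
Since $f_t(a)\le0$ and $f_t''\le2(c_t-\mu)$, we have $f_t\le f_t'(a)u+(c_t-\mu)u^2$. The residual $f_t$ is orthogonal to $Q$, so
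$$0=\langle Q,f_t\rangle_t\le\big(c_t-\mu-\alpha_1f_t'(a)\big)\langle Q,u^2\rangle_t .$$
The last factor is positive because there are three distinct actions. Thus $\alpha_1f_t'(a)\le c_t-\mu$. The same holds for $\alpha_2$, and $k'(a)=\alpha_1+\alpha_2$. ∎

Testing against a squared factor is a classical device in Gaussian quadrature (Szegő, 1975). It works here because $Q$ is again a parabola.

The predicted maximum $M_t$ rises when $e_t>0$ and falls when $e_t<0$. By Proposition 1, any fall comes with a proportional reduction of the overprediction. So $M_t+(2\Gamma/\mu)\min(e_t,0)$ is nearly nondecreasing. Appendix A.4 controls the errors and proves the following.

**Proposition 2.** *Under Assumptions 1–2, $x_t\to a^*$ almost surely.*

### 5.2 Posterior Concentration

The posterior concentrates around the line of parabolas $\{q: q(a^*)=g(a^*),\ q'(a^*)=0\}$. Below, $\tilde O$ hides powers of $\log t$.

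**Theorem 2.** *Under Assumptions 1–2, the following hold almost surely.*

*(i)* $\displaystyle\int\big(q(a^*)-g(a^*)\big)^2\pi_t(dq)=\tilde O(t^{-1})$ *and* $\displaystyle\int q'(a^*)^2\,\pi_t(dq)=\tilde O(t^{-1/2})$.

*(ii) The endpoints are played $O(\log T)$ times by period $T$, and the remaining actions converge to $a^*$.*

### 5.3 Multiple Limits

The simulations of Dai (2025) suggest that limits can coexist when the reward is not unimodal. The next theorem establishes this for smooth peaks.

**Theorem 3.** *Let $g$ be bounded and measurable, and let the noise be i.i.d. centered Gaussian with positive variance. Suppose $g$ is $C^3$ near $p\in(0,1)$, with $g'(p)=0$, $g''(p)<0$ and $g(p)>\max\{g(0),g(1)\}$. Then, with positive probability,*
$$\sum_{t\le T}(A_t-p)^4=O\big((\log T)^5\big).$$
*In particular, if $g(p)<\sup g$, expected regret against $\sup g$ is linear in $T$.*

## 6 Conclusion and Future Work

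For smooth, strongly concave rewards, Thompson Sampling with a quadratic model learns the optimal action and its value, and has the same regret exponent as under correct specification. Asymmetry of the true reward does not prevent this, while a second peak can.

Several questions remain. The constant in Theorem 1 is random and I do not bound its moments, so Corollary 1 carries no rate. The proof does not cover kinked rewards, such as the piecewise linear example of Dai (2025), or multidimensional actions. Finally, Theorem 2 does not say whether the estimated curvature converges.

## References

- Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abeille, M., D. Janz and C. Pike-Burke (2025). When and why randomised exploration works (in linear bandits). *ALT*.
- Agarwal, A., D. Foster, D. Hsu, S. Kakade and A. Rakhlin (2011). Stochastic convex optimization with bandit feedback. arXiv:1107.1744.
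- Banerjee, D. and A. Gopalan (2023). Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358.
- Besbes, O. and A. Zeevi (2015). On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science* 61, 723–739.
- Bubeck, S., O. Dekel, T. Koren and Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. arXiv:1502.06398.
- Cho, I.-K. and J. Libgober (2022). Learning underspecified models. arXiv:2207.10140.
- Dai, X. (2025). Dynamic decision-making under model misspecification. arXiv:2505.14913.
- Dai, X., D. Chen and Y. Qian (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.
- Esponda, I. and D. Pouzo (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84, 1093–1130.
- Esponda, I., D. Pouzo and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory* 195, 105260.
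- Freedman, D. (1973). Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1, 910–925.
- Kaji, T., M. Kandori and Y. Yamamoto (2026). Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.
- Lattimore, T. and A. György (2023). A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371.
- Lattimore, T., C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Liu, C., M. Yin and Y.-X. Wang (2023). No-regret linear bandits beyond realizability. arXiv:2302.13252.
- Maran, D. and C. Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
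- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

## Appendix

### A.1 Conventions and Standard Tools

Rescale rewards so that $\sigma=1$. All statements hold almost surely. The constants in $\lesssim$ and $O(\cdot)$ may depend on the sample path, but not on time. Conditional expectations given $H_t$ are functions of the history, so they too can be bounded with such constants.

Let $|P|$ be the largest absolute coefficient of a parabola. The posterior precision is the quadratic form $V_t(P)=V_0(P)+\|P\|_t^2$, where $V_0$ is the prior precision. Thus
$$\tilde q_t=\hat q_t+\sum_{i=1}^3\xi_{t,i}\,b_{t,i},$$
where the $b_{t,i}$ are $V_t$-orthonormal and the $\xi_t$ are i.i.d. standard normal vectors. Eventually $|\xi_t|\le\beta_t:=3\sqrt{\log t}$.

The action $A_{t+1}$ is *interior*, meaning that it lies in $(0,1)$, exactly when $\tilde q_t$ belongs to the convex cone
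$$\mathcal C=\{P:P'(0)>0>P'(1)\}.$$
Let $N_t$ be the number of interior actions by period $t$.

I use two standard results.

**(T1)** (Conditional Borel–Cantelli; Freedman, 1973.) If $X_t$ is adapted, nonnegative and uniformly bounded, then the ratio of $1+\sum_{t\le T}X_t$ to $1+\sum_{t\le T}\mathbb E[X_t\mid H_{t-1}]$ stays bounded away from zero and infinity. Here histories may include the past draws $\xi$.

**(T2)** (Abbasi-Yadkori et al., 2011, Theorem 1, applied to the interior periods.) With both sums over interior periods $r\le t$, uniformly in parabolas $P$,
$$\Big(\sum\epsilon_rP(A_r)\Big)^2\lesssim\Big(V_0(P)+\sum P(A_r)^2\Big)\log(N_t+2).$$

### A.2 Least-Squares Parabolas

The least-squares parabola of $g$ on a finite list of points is a convex combination of the parabolas interpolating $g$ at three distinct points of the list. This is Jacobi's formula. It follows from Cramer's rule and the Cauchy–Binet identity, with weights proportional to squared Vandermonde determinants. If the list has fewer than three distinct points, we add nodes and interpolate.

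The coefficients of an interpolant are controlled by divided differences of $g$. Hence every such fit has bounded coefficients and curvature in $[\mu,\Gamma]$. If $Q$ is the fit to a sublist of $A_1,\dots,A_t$, the normal equations and Cauchy–Schwarz give
$$\|q_t-Q\|_t^2\le\sum_{\text{omitted }r}(g-Q)(A_r)^2.\tag{1}$$
If a parabola $P$ is maximized on $[0,1]$ at $a$, the first-order conditions give $2\mu(a-x_t)^2\le(P-q_t)'(a)(a-x_t)$. Therefore
$$|a-x_t|\lesssim|P-q_t|.\tag{2}$$
In particular $x_t$, $M_t$ and $e_t$ are Lipschitz functions of $q_t$.

Let $t_0$ be the first period by which three distinct actions have been played. It is finite by Lemma 3. For $t\ge t_0$, orthogonalizing $1,a,a^2$ gives $1$, $a-m_t$ and $\varphi_t(a)=(a-z_1)(a-z_2)$, with $m_t,z_1,z_2\in[0,1]$. Put
$$S_t=\|a-m_t\|_t^2,\qquad I_t=\|\varphi_t\|_t^2 .$$
The quantity $I_t$ is the information about curvature. It is the least squared norm of a monic quadratic, so $I_t\le I_{t+1}\le I_t+1$ and $0<I_t\le S_t\le t$. Expanding in the orthogonal basis,
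$$|P|\lesssim\|P\|_t/\sqrt{I_t}.\tag{3}$$
It follows that $V_t(P)$ and $\|P\|_t^2$ are comparable. Define
$$h_t(a)=K_t(a,a)=\sup_{\|P\|_t=1}P(a)^2,\qquad s_t(a)=\sup_{\|P\|_t=1}|P'(a)|,\qquad w_t=\sqrt{h_t}+s_t .$$
These are nonincreasing in $t$. By (3), both $w_t$ and its Lipschitz constant are $O(I_t^{-1/2})$.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives, uniformly over finite sets $\mathcal T$ of periods after $t_0$,
$$\sum_{t\in\mathcal T}h_t(A_{t+1})\lesssim\log(\#\mathcal T+2).\tag{4}$$
To apply it, discard the actions after $t_0$ that do not appear in the sum. This can only increase each term.

**Lemma 1.** *For $t\ge t_0$ the following hold.*

*(a) There is a parabola $P_t$ with $|P_t|\lesssim1$, $P_t'(0)\ge g'(0)>0$, $P_t'(1)\le g'(1)<0$ and $\|P_t-q_t\|_t^2\lesssim I_t$.*

*(b) Uniformly in $a$, $|f_t(a)|\lesssim\sqrt{I_th_t(a)}$ and $|f_t'(a)|\lesssim\sqrt{I_t}\,w_t(a)$.*

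*(c) With $A=A_{t+1}$,*
$$q_{t+1}-q_t=\frac{f_t(A)K_t(A,\cdot)}{1+h_t(A)},\qquad |q_{t+1}-q_t|\lesssim|f_t(A)|\sqrt{h_t(A)/I_t}\lesssim h_t(A).$$

*Proof.* Let $L$ be the line interpolating $g$ at $z_1,z_2$, and set $P_t=L-\Gamma\varphi_t$. The slope of $L$ lies between $g'(0)-\Gamma(z_1+z_2)$ and $g'(1)+\Gamma(2-z_1-z_2)$. This gives the derivative bounds in (a).

In divided-difference notation, $g-P_t=(g[z_1,z_2,\cdot]+\Gamma)\varphi_t$. Hence, pointwise,
$$|g-P_t|\lesssim|\varphi_t|\le\sqrt{I_th_t},\qquad |(g-P_t)'|\lesssim|\varphi_t|+|\varphi_t'|\le\sqrt{I_t}\,w_t .$$
Since $q_t-P_t$ is the projection of $g-P_t$, its norm is $O(\sqrt{I_t})$. This proves (a), and (b) follows from $f_t=(g-P_t)+(P_t-q_t)$.

The identity in (c) is the usual least-squares update. The bounds follow from $\|K_t(A,\cdot)\|_t^2=h_t(A)$, (3) and (b). ∎

**Lemma 2.** *Let $F_t(\delta)=\sum_{r\le t}|A_r-a^*|^6\,\mathbf 1\{|A_r-a^*|>\delta\}$. There is a constant $C_g$, depending only on $g$, such that for $t\ge t_0$, $\delta>0$ and $|a-a^*|\le\delta$,*
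$$|f_t'(a)|\le C_g\Big(\delta^2+s_t(a)\sqrt{F_t(\delta)}\Big).$$

*Proof.* Let $Q$ be the fit to the actions within $\delta$ of $a^*$, with any added nodes in that range. By Jacobi's formula and the interpolation error bounds, for every $b\in[0,1]$,
$$|(g-Q)(b)|\lesssim(|b-a^*|+\delta)^3,\qquad|(g-Q)'(b)|\lesssim(|b-a^*|+\delta)^2,$$
with constants depending only on $g$. By (1), $\|q_t-Q\|_t^2\lesssim F_t(\delta)$. Now write $f_t=(g-Q)+(Q-q_t)$. ∎

### A.3 Exploration

**Lemma 3.** *We have $N_t\to\infty$ and $t_0<\infty$. Moreover,*
$$V_t(\hat q_t-q_t)\lesssim\log N_t,\qquad V_t(\tilde q_t-q_t)\lesssim\log t,\qquad\log t\lesssim I_t+\log N_t .$$
*On the event $x_t\to a^*$, also $\log t\lesssim\log N_t$.*

*Proof.* In bilinear form, the normal equations give
$$V_t(\hat q_t-q_t,P)=\sum_{r\le t}\epsilon_rP(A_r)+V_0(\hat q_0-q_t,P).$$
Apply (T2) to the interior periods, and the law of the iterated logarithm to the noise observed at each endpoint. This yields
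$$V_t(\hat q_t-q_t)\lesssim\log(N_t+2)+\log\log t.\tag{5}$$

Suppose that for all large $t$ there are bounded parabolas $P_t$, with $P_t'(0)$ and $-P_t'(1)$ bounded below by a positive constant, such that $\|P_t-q_t\|_t^2\lesssim D_t$ for a nondecreasing sequence $D_t$. Since $V_t\ge V_0$, a $V_t$-ball of fixed radius around $P_t$ lies in $\mathcal C$. By (5),
$$\pi_t(\mathcal C)\ge\exp\big\{-C\big(D_t+\log(N_t+2)+\log\log t\big)\big\}.$$
Sum over the periods between $t/2$ and $t$, apply (T1) and take logarithms. We obtain
$$\log t\lesssim D_t+\log(N_t+2).\tag{6}$$

First take $P_t=q_t+Ca(1-a)$ with $C$ large, and $D_t=N_t$. Then (6) gives $N_t\gtrsim\log t$. Interior actions have atomless conditional laws, so they are distinct and $t_0<\infty$. The first two bounds now follow from (5) and $|\xi_t|\le\beta_t$.

For the third bound, use Lemma 1(a) with $D_t=I_t$. If $x_t\to a^*$, use $P_t=q_t$ and $D_t=0$. ∎

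The next lemma says that uncertainty about the slope makes the action random enough to remove that uncertainty. Abeille et al. (2025) exploit a related effect in correctly specified linear bandits.

**Lemma 4.** *We have*
$$\sum_{t_0\le t<T,\ A_{t+1}\text{ interior}}w_t(A_{t+1})^4\lesssim(\log T)^3.\tag{7}$$
*Consequently, with $\rho_t=(I_t+\log t)^{1/2}\big((\log t)^3/N_t\big)^{1/4}$,*
$$\sqrt{I_t}\,w_t(a^*)+|f_t(a^*)|+|f_t'(a^*)|+|\varphi_t(a^*)|+|\varphi_t'(a^*)|\lesssim\rho_t.\tag{8}$$

*Proof.* Fix a large $t$, the history, and a basis element $b=b_{t,i}$. Its coefficients are bounded because $V_t\ge V_0$. Write $\beta=\beta_t$. Consider a draw with $|\xi_t|\le\beta$ whose maximizer $A$ is interior. By Lemma 3 its curvature is $O(\beta)$.

Let $A^\pm$ maximize $\tilde q_t\pm b/\beta$. Compare these two maxima with the values at $A$ and $A+y$, assigned in the more favorable order. Since $\tilde q_t(A^\pm)\le\tilde q_t(A)$, for any feasible $y$,
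$$\frac{b(A^+)-b(A^-)}{\beta}\ge\frac{|b(A+y)-b(A)|}{\beta}-\big(\tilde q_t(A)-\tilde q_t(A+y)\big)\ge\frac{|b'(A)||y|}{\beta}-C\beta y^2 .$$
Take $|y|=|b'(A)|/(2C\beta^2)$. This is at most $1/2$ for large $t$, so one sign of $y$ is feasible. It follows that
$$b'(A)^4\lesssim\beta^4\big(b(A^+)^2+b(A^-)^2\big).$$

The action $A^\pm$ results from shifting $\xi_{t,i}$ by $\pm1/\beta$. On $|\xi_t|\le\beta$ this shift changes the Gaussian density by a factor of at most $e^2$. Also $\sum_ib_{t,i}^2\le h_t$ and $\sum_i(b_{t,i}')^2\gtrsim s_t^2$. Taking expectations and summing over $i$,
$$\mathbb E\big[s_t(A_{t+1})^4\,\mathbf 1\{\text{interior},\ |\xi_t|\le\beta\}\mid H_t\big]\lesssim(\log t)^2\,\mathbb E\big[h_t(A_{t+1})\mid H_t\big].$$
Given $H_{t_0}$, these variables are uniformly bounded. Applying (T1) to both sides, and using (4) and $h_t^2\lesssim h_t$, proves (7).

At an interior action $A=A_{r+1}$ we have $\tilde q_r'(A)=0$ and $|g'(A)|\ge2\mu|A-a^*|$. By Lemma 3,
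$$2\mu|A-a^*|\le|f_r'(A)|+C\,s_r(A)\sqrt{\log r}.\tag{9}$$
By (7), some interior action $A=A_{r+1}$ with $t_0\le r<t$ has $w_r(A)^4\lesssim(\log t)^3/N_t$. For this action, (9) and Lemma 1(b) give $|A-a^*|\lesssim\rho_t$. Monotonicity and the Lipschitz bound for $w_t$ give
$$\sqrt{I_t}\,w_t(a^*)\lesssim\sqrt{I_t}\,w_r(A)+|A-a^*|\lesssim\rho_t .$$
Each remaining term in (8) is $O(\sqrt{I_t}\,w_t(a^*))$. ∎

**Lemma 5.** *Whenever $A_{t+1}$ is interior, $|A_{t+1}-x_t|\lesssim\sqrt{(\log N_t)/I_t}$.*

*Proof.* Let $q^\flat$ be the $\|\cdot\|_t$-projection of $q_t$ on the closure $\bar{\mathcal C}$. I claim that it has vertex $x_t$ and curvature at least $\mu$. This is clear if $q_t\in\bar{\mathcal C}$.

Otherwise, by symmetry, suppose $q_t'(1)>0$, so that $x_t=1$. With $y=1-a$ we have $q_t=q_t(1)-q_t'(1)y-c_ty^2$. Its projection on the half-space $\{P'(1)\le0\}$ is its regression on $1$ and $y^2$. That regression has vertex $1$ and curvature
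$$c_t+q_t'(1)\,\frac{\operatorname{Cov}(y,y^2)}{\operatorname{Var}(y^2)}\ge c_t,$$
where the moments are empirical and we used $y\ge0$. It lies in $\bar{\mathcal C}$, so it equals $q^\flat$. This proves the claim.

By Lemma 1(a) and (3), $|q^\flat-q_t|\lesssim1$. Let $q^V$ and $q^\circ$ be the $V_t$-projections of $q_t$ and $\hat q_t$ on $\bar{\mathcal C}$. Then
$$\|q^V-q^\flat\|_t^2\le\|q^V-q_t\|_t^2-\|q^\flat-q_t\|_t^2\le V_0(q^\flat-q_t)\lesssim1 .$$
Projections are contractions, so Lemma 3 gives $\|q^\circ-q^\flat\|_t^2\lesssim\log N_t$.

Condition on $H_t$ and on $\tilde q_t\in\mathcal C$. In $V_t$-orthonormal coordinates, $z=\tilde q_t-q^\circ$ has density proportional to
$$e^{-|z|^2/2}\cdot e^{-z\cdot(q^\circ-\hat q_t)}\,\mathbf 1\{q^\circ+z\in\mathcal C\}.$$
By convexity and the projection inequality, the factor multiplying $e^{-|z|^2/2}$ is nonincreasing along rays from the origin. Hence $V_t(\tilde q_t-q^\circ)$ is stochastically dominated by a $\chi^2_3$ variable. Borel–Cantelli along the interior actions gives $V_t(\tilde q_t-q^\circ)\lesssim\log N_t$ in those periods.

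By (3), $|\tilde q_t-q^\flat|\lesssim\sqrt{(\log N_t)/I_t}$. Comparing derivatives at $A_{t+1}$ finishes the proof. ∎

### A.4 Proof of Proposition 2

Call a period $t$ *concentrated* if $N_t>I_t^6$, and *dispersed* otherwise.

**Step 1: concentrated periods.** In these periods Lemma 3 gives $I_t+\log t\lesssim N_t^{1/6}$, so $\rho_t\lesssim N_t^{-1/24}$. By (8), $x_t\to a^*$ and $e_t\to0$ along the concentrated periods.

We may therefore assume that there are infinitely many dispersed periods. Then $I_t\to\infty$. Put $\eta_t=I_t^{-1/3}$.

**Step 2: classifying dispersed periods.** Let $n_j(t)$ count the plays of endpoint $j\in\{0,1\}$. Call $j$ *saturated* at $t$ if $n_j(t)\ge I_t^{24}$. Call a dispersed period $t$ *idle* if $A_{t+1}$ is a saturated endpoint, and *active* otherwise.

The residual $f_t$ is orthogonal to the line that equals one at $j$ and zero at the other endpoint. So $n_j|f_t(j)|\lesssim N_t$. In an idle period $N_t\le n_j^{1/4}$ and $h_t(j)\le1/n_j$, so Lemma 1(c) gives $|q_{t+1}-q_t|\lesssim n_j^{-5/4}$. Each such period increases $n_j$ by one. Hence
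$$\sum_{\text{idle}}|q_{t+1}-q_t|<\infty.\tag{10}$$
The number of active periods with $I_t\le Z$ is $O(Z^{24})$. Applying (4) on dyadic ranges of $I_t$ gives
$$\sum_{\text{active}}\eta_t\,h_t(A_{t+1})<\infty.\tag{11}$$

Call a dispersed period *anchored* if $x_t$ is within $\eta_t$ of a saturated endpoint, and *free* otherwise. I claim that
$$|A_{t+1}-x_t|\le\eta_t\quad\text{in all late free periods.}\tag{12}$$
In any dispersed period, (2), (3) and Lemma 3 give
$$|A_{t+1}-x_t|\lesssim\big(\sqrt{\log I_t}+|\xi_t|\big)/\sqrt{I_t}.$$
So a late free period with $|\xi_t|\le3$ is active. Whether $t$ is free is determined by $H_t$, so the draws in successive free periods are i.i.d. If $t$ is the $k$-th free period, the law of large numbers and the count of active periods give $k\lesssim I_t^{24}$. Borel–Cantelli gives $|\xi_t|\lesssim\sqrt{\log k}\lesssim\sqrt{\log I_t}$. This proves (12).

**Step 3: one active period.** Drop time indices, let $\Delta$ denote a one-period increment, and write $A=A_{t+1}$ and $h=h_t(A)$. By Lemma 1(c), $|\Delta q|+|\Delta e|\lesssim h\lesssim\eta$. I claim that for some $C_0$, in all late active periods,
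$$\Delta M\ge eh-C_0\eta h,\tag{13}$$
$$\Delta e\ge(\mu/\Gamma)|e|h-C_0\eta h\qquad\text{if }e<-C_0\eta.\tag{14}$$
Note that $\Delta M\ge\Delta q(x)$ always.

Suppose the period is anchored at $j$. By Lemma 1(b), $|e|\lesssim\sqrt{I/n_j}+\eta\lesssim\eta$, so (14) is vacuous for large $C_0$. Also
$$|\Delta q(j)|\le|f(A)|\sqrt{h\,h_t(j)}\lesssim h\sqrt{I/n_j}\le\eta h .$$
Hence $|\Delta q(x)|\lesssim\eta h$, which gives (13).

Suppose the period is free. By (12), $f(A)=e+O(\eta)$, and both $\Delta q(A)$ and $\Delta q(x)$ equal $eh+O(\eta h)$. This gives (13).

For (14), let $\Pi$ be the projection on $[0,1]$. The first-order conditions give
$$x_{t+1}=\Pi\Big(x+\frac{q_{t+1}'(x)}{2c_{t+1}}\Big),\qquad x=\Pi\Big(x+\frac{q_t'(x)}{2c_{t+1}}\Big).$$
So $\Delta x=\vartheta\,(\Delta q)'(x)/(2c_{t+1})$ for some $\vartheta\in[0,1]$. With $k=K_t(A,\cdot)/h$ we have $\Delta q=\Delta q(A)\,k$. Therefore
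$$\Delta e=f'(x)\Delta x-\Delta q(x)+O(h^2)=-\Delta q(A)\Big[1-\vartheta\,\frac{f'(A)k'(A)}{2c}\Big]+O(\eta h).$$
If $e<-C_0\eta$ with $C_0$ large, then $f(A)\le0$. By Proposition 1 the bracket is at least $\mu/c\ge\mu/\Gamma$. This proves (14).

**Step 4: the Lyapunov function.** Choose $C_1$ so that $|\Delta e|\le(C_1-C_0)\eta$, and define
$$\Psi_t=M_t+\frac{2\Gamma}{\mu}\min(e_t+C_1\eta_t,0).$$
Then $\Psi_t\le g(x_t)+C_1\eta_t$. In late active periods,
$$\Delta\Psi\ge|e|h-C\big(\eta h+\eta_t-\eta_{t+1}\big).\tag{15}$$
To see this, hold $\eta$ fixed at $\eta_t$, which costs $O(\eta_t-\eta_{t+1})$, and consider two cases.

- If $e_{t+1}+C_1\eta\ge0$, the minimum does not decrease, and $e\ge-2C_1\eta$. So (13) suffices.
- Otherwise $e<-C_0\eta$, and the minimum increases by at least $\Delta e$. Add (13) to $2\Gamma/\mu$ times (14).

By (10), (11) and (15), the decreases of $\Psi$ over all dispersed periods have a finite sum.

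Suppose there are infinitely many concentrated periods. By Step 1, and since $|\Delta q|\lesssim1/I_t\to0$, each run of dispersed periods begins with $\Psi=g(a^*)-o(1)$. Hence $\Psi\ge g(a^*)-o(1)$ throughout the run. So $g(x_t)\to g(a^*)$, and $x_t\to a^*$.

**Step 5: the case in which all late periods are dispersed.** Since $\Psi$ is bounded above, it converges, and $\sum_{\text{active}}|e|h<\infty$. I first show that $x_t$ converges.

If $\sum_{\text{active}}h<\infty$, then $q_t$ converges by Lemma 1(c) and (10), and so does $x_t$. Otherwise $\liminf|e_t|=0$. Each late passage of $|e_t|$ from $\varepsilon$ to $2\varepsilon$ adds at least a constant times $\varepsilon^2$ to $\sum|e|h$, so $e_t\to0$. Then $g(x_t)$ converges. Level sets of $g$ have at most two points and $\Delta x\to0$, so $x_t$ converges in this case too.

Call the limit $p$. If $p$ is interior, all late periods are free, and $A_t\to p$ by (12). If $p$ is an endpoint, the interior actions converge to $p$ by Lemma 5. In either case, for each $\delta>0$, all but finitely many actions lie within $\delta$ of $p$ or at one fixed other point.

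Let $Q_t$ be the fit to those actions. Each interpolant in Jacobi's formula for $Q_t$ has two nodes within $\delta$ of $p$. By Rolle's theorem, $|Q_t'(p)-g'(p)|\le2\Gamma\delta$. By (1) and (3), $|q_t-Q_t|\to0$.

Since $\delta$ is arbitrary, $q_t'(p)\to g'(p)$. Passing to the limit in the first-order condition for $x_t$ shows that $p$ satisfies the first-order condition for maximizing $g$ on $[0,1]$. Hence $p=a^*$. ∎

### A.5 Proof of Theorem 1

**Step 1: distant actions are rare.** Fix $\delta>0$. By Proposition 2 and Lemma 3, $N_t$ is at least a positive power of $t$.

Suppose $t$ is large and $|A_{t+1}-a^*|>\delta$. Since $x_t\to a^*$, (2), (3) and Lemma 3 force $I_t\lesssim\log t$. Along such periods $\rho_t\to0$, so by (8), $\varphi_t(a)=(a-a^*)^2+o(1)$ uniformly. Every earlier action farther than $\delta$ from $a^*$ then contributes at least $\delta^4/2$ to $I_t$. Applying this at the last such $t<T$ gives
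$$\#\{t\le T:|A_t-a^*|>\delta\}=O(\log T).\tag{16}$$
In particular $N_T/T\to1$.

**Step 2: a recursion over scales.** Put $B=C_g/\mu$ and $\delta_k=B^{-1}e^{-2^kd}$, so that $\delta_{k+1}=B\delta_k^2$. Fix $d\ge16$ large enough that $\delta_0<\min(a^*,1-a^*)$.

If $t_0\le t<T$ and $|A_{t+1}-a^*|\le\delta\le\delta_0$, then the action is interior. Lemma 2 and (9) give
$$|A_{t+1}-a^*|\le\tfrac12B\delta^2+C\,w_t(A_{t+1})\sqrt{F_T(\delta)+\log T}.\tag{17}$$
Take $\delta=\delta_k$ and an action whose distance from $a^*$ lies in $(\delta_{k+1},\delta_k]$. The first term on the right is then at most half of the left side. Raising to the fourth power, multiplying by $\delta_k^2$ and summing with (7),
$$F_T(\delta_{k+1})-F_T(\delta_k)\le C'\delta_k^2\big(F_T(\delta_k)+\log T\big)^2(\log T)^3 .$$
The constant $C'$ does not depend on $k$ or $T$, and it absorbs the first $t_0$ actions.

Set $G_k=C'(\log T)^3\big(F_T(\delta_k)+\log T\big)$ and $v_k=\delta_k^2G_k$. Then
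$$G_{k+1}\le G_k(1+v_k),\qquad v_{k+1}\le e^{-2^{k+1}d}\,v_k(1+v_k).$$
By (16), $v_0\lesssim(\log T)^4$. As long as $v_k\ge1$,
$$2^{-(k+1)}\log v_{k+1}\le2^{-k}\log v_k-d/2 .$$
So the first index $k_*$ with $v_{k_*}<1$ satisfies $k_*\le1+(2/d)\log v_0$ for large $T$. Since $d\ge16$, this gives $2^{k_*}\lesssim\sqrt{\log T}$. Hence
$$G_{k_*}\le\delta_{k_*}^{-2}=\exp O\big(\sqrt{\log T}\big).$$
From $k_*$ onward $v_k$ at least halves at each step, so $G_k\le e^2G_{k_*}$. Letting $k\to\infty$ shows that $F_T(0)\le T^{o(1)}$.

Now apply (17) with $\delta=|A_{t+1}-a^*|$ to the actions within $\delta_0$ of $a^*$, and (16) to the others. With (7), this gives
$$I_T\le\sum_{t\le T}(A_t-a^*)^4\lesssim\big(F_T(0)+\log T\big)^2(\log T)^3.\tag{18}$$

**Step 3: from $T^{o(1)}$ to $\log T$.** By (18), $\rho_t\le t^{-1/4+o(1)}$. By (8) and Lemma 3,
$$|\tilde q_t'(a^*)|+|\varphi_t'(a^*)|\le t^{-1/4+o(1)}.\tag{19}$$
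Write $\varphi_t(a)=(a-a^*)^2+\varphi_t'(a^*)(a-a^*)+\varphi_t(a^*)$. Since $\langle\varphi_t,1\rangle_t=0$,
$$|\varphi_t(a^*)|\lesssim\frac1t\sum_{r\le t}(A_r-a^*)^2+\varphi_t'(a^*)^2.\tag{20}$$
By (18) and (19) this is at most $t^{-1/2+o(1)}$. So for large $t$, $\varphi_t(a)\ge(a-a^*)^2/2$ whenever $|a-a^*|\ge t^{-1/5}$. Splitting the actions at that distance gives
$$F_t(0)\le4I_t+1.\tag{21}$$

By (3) and Lemma 3, there is $C_2$ such that $\tilde q_t$ has curvature at least $\mu/2$ whenever $I_t\ge C_2\log t$. In late periods of this kind, (19) gives $|A_{t+1}-a^*|\le t^{-1/5}$. These periods therefore contribute a bounded total to $F_T(0)$.

To cover the other periods, apply (21) at the last $t<T$ with $I_t<C_2\log t$. We conclude that $F_T(0)\lesssim\log T$. Then (18) gives the fourth-moment bound of the theorem.

**Step 4: regret.** We have $\mu(a-a^*)^2\le g(a^*)-g(a)\le\Gamma(a-a^*)^2$. The upper bound on regret follows by Cauchy–Schwarz.

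For the lower bound, $w_t^2\ge1/S_t\ge1/S_T$ for $t\le T$. So (7) and $N_T/T\to1$ give
$$S_T\gtrsim\sqrt T/(\log T)^{3/2}.\tag{22}$$
Finally, $\operatorname{Reg}(T)\ge\mu\sum_{t\le T}(A_t-a^*)^2\ge\mu S_T$. ∎

### A.6 Proof of Theorem 2

(i) By Theorem 1, $I_t=\tilde O(1)$ and $\rho_t=\tilde O(t^{-1/4})$. So $w_t(a^*)=\tilde O(t^{-1/4})$ by (8), and $\varphi_t(a^*)=\tilde O(t^{-1/2})$ by (20). Also $(m_t-a^*)^2=\tilde O(t^{-1/2})$. With (22),
$$h_t(a^*)=\frac1t+\frac{(a^*-m_t)^2}{S_t}+\frac{\varphi_t(a^*)^2}{I_t}=\tilde O(t^{-1}).$$
The posterior variances of $q(a^*)$ and $q'(a^*)$ are at most $h_t(a^*)$ and $w_t(a^*)^2$. By Lemmas 1(b) and 3, the squared errors of the posterior means are at most $O(I_t+\log t)$ times these quantities. This proves (i).

(ii) The count of endpoint plays follows from (16). Fix $\delta>0$ and let $\tilde c_t$ be the curvature of $\tilde q_t$. For an interior action, $\tilde q_t'(a^*)=2\tilde c_t(A_{t+1}-a^*)$. By (19), a late interior action farther than $\delta$ from $a^*$ therefore requires the event
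$$E_t=\{0<\tilde c_t\le t^{-1/5},\ |\xi_t|\le\beta_t\}.$$

Given $H_t$, $\tilde c_t$ is Gaussian with a standard deviation $\varsigma_t$ comparable to $I_t^{-1/2}$, so $1/\varsigma_t=\tilde O(1)$. If $E_t$ has positive conditional probability, the mean of $\tilde c_t$ is within $\beta_t\varsigma_t$ of $[0,t^{-1/5}]$. Its density then varies by a bounded factor on $[-\varsigma_t/\beta_t,\ t^{-1/5}]$. A draw with $\tilde c_t\le0$ selects an endpoint. Hence
$$\mathbb P(E_t\mid H_t)\lesssim\frac{t^{-1/5}\beta_t}{\varsigma_t}\,\mathbb P(\tilde c_t\le0\mid H_t)\lesssim t^{-1/6}\,\mathbb P\big(A_{t+1}\in\{0,1\}\mid H_t\big).$$
By (16) and (T1), the endpoint probabilities sum to $O(\log T)$ up to $T$. The right side is therefore summable, and by (T1) only finitely many $E_t$ occur. ∎

### A.7 Proof of Theorem 3

There is a function $g_0$ satisfying Assumption 1 that agrees with $g$ near $p$ and at both endpoints. To construct it, set $g_0(p)=g(p)$ and $g_0'(p)=0$. Let $g_0''$ be a negative $C^1$ function that equals $g''$ near $p$ and satisfies
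$$\int_0^p a\,g_0''(a)\,da=g(0)-g(p),\qquad\int_p^1(1-a)\,g_0''(a)\,da=g(1)-g(p).$$
Both right sides are negative, so this is possible when the neighborhood of $p$ is small enough.

Let $\Omega_n$ be the event that $\sum_{t\le T}(A_t-p)^4=O((\log T)^5)$ and that $g(A_t)=g_0(A_t)$ for all $t>n$. By Theorems 1 and 2(ii) applied to $g_0$, we have $\mathbb P_{g_0}(\Omega_n)>0$ for some $n$.

From any history $H_n$, the processes under $g$ and $g_0$ can be coupled to agree until an action falls in $\{g\ne g_0\}$. So the conditional probability of $\Omega_n$ given $H_n$ is the same under both. Because the noise is Gaussian, the two laws of $H_n$ are mutually absolutely continuous. Hence $\mathbb P_g(\Omega_n)>0$.

On $\Omega_n$ the average of $g(A_t)$ converges to $g(p)$, which gives the last claim. ∎
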